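# What Penalized Multi-Level Vertical Federated Learning Learns

Claude

*Autonomous unpublished manuscript*

## Abstract

A network split along a chain of workers can be trained by replacing each transmitted activation with a free variable and penalizing the mismatch quadratically. The algorithm `SVFL-EF21` does this with compressed messages, and its guarantee concerns the gradient of the penalized objective. We ask which classifier it returns.

Suppose the top cut lies between two trainable linear layers and the features are not linearly separable. We prove that, for any fixed penalties and any depth, the penalized logistic objective tends to zero while the network is in effect trained on the *squared hinge* loss. Outside a degenerate case, its true logistic loss diverges. On an explicit dataset, the method starts from the optimal network, which makes one error, and ends up misclassifying all but ten samples.

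We then determine how fast the penalty must grow. For gradient flow with frozen features, any number of classes, and penalty $\lambda_0+\mu\tau$ at time $\tau$, the limit solves a convex problem with a nuclear-norm penalty of weight $\sqrt\mu$. The mismatch vanishes if and only if $\mu$ is at least an explicit constant $\mu^*$. For two classes, every slower schedule fails, even if it tends to infinity.

## 1. Introduction

In multi-level vertical federated learning, each worker holds part of a model and passes its output to the next worker. Compressing these outputs is delicate, because every error becomes the input of another model. Anonymous (n.d.) avoid this difficulty by giving each worker a trainable copy of its input, tied to the previous worker's output by a quadratic penalty with a fixed weight $\lambda$. They present the penalized problem as an accurate approximation of the original one and give an $\mathcal O(1/T)$ stationarity bound for it.

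The copies are discarded at prediction time. This raises a question that the bound does not address: **what has the remaining network learned?**

One might expect the original solution up to an error of order $1/\lambda$. However, the label holder can enlarge its weights while the previous worker shrinks its output. The network stays the same, but moving a copy towards its label becomes cheaper. Training therefore weakens its own penalty. We identify where this process leads, and how fast $\lambda$ must grow to stop it.

### 1.1. Related Works

• **Compression in split models.** Wang et al. (2022) and Kong et al. (2025) apply error feedback to the original composition. `SVFL-EF21` instead applies `EF21` (Richtárik et al., 2021) to a penalized problem. We study the effect of this change of objective.

• **Lifted networks.** The quadratic penalty goes back to Carreira-Perpiñán & Wang (2014), who justify it by the classical theory in which $\lambda\to\infty$. Zeng et al. (2019) study convergence to critical points of penalized objectives. Gu et al. (2020) use rescaling to exchange penalty weights for weight decay coefficients, so the rescaling itself is known.

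Two works are closest to our question. Zach & Estellers (2019) point out the mismatch between training and prediction, and argue, with experiments, that lifted ReLU networks behave almost linearly. Innocenti et al. (2024) show that eliminating the auxiliary variables of a linear network with squared loss gives a squared loss rescaled by the weights, and they analyze its saddles. Neither identifies the limit of training or a critical growth rate for the penalty.

• **Implicit bias.** On separable data, gradient descent on the logistic loss maximizes a margin (Soudry et al., 2018; Lyu & Li, 2020). On strictly non-separable data, a linear model converges to the ordinary logistic fit (Ji & Telgarsky, 2019b). The penalized method does neither.

Our proofs use the balance between adjacent layers (Arora et al., 2018; Du et al., 2018), which the penalty turns into a monotone quantity. Kunin et al. (2021) study other broken conservation laws. Our initial condition, and the use of balance to bound all but one direction of a layer, follow Ji & Telgarsky (2019a). The factorized form of the nuclear norm is standard (Srebro et al., 2004). We exclude non-optimal limits through a growing mode, in the spirit of Chizat & Bach (2018).

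### 1.2. Our Contributions

• **The limit for a fixed penalty.** For the compressed discrete algorithm, with any number of nonlinear lower workers, the normalized output layer becomes optimal for the squared hinge loss. The whole network becomes stationary for that loss on average (Theorem 3.5). The limiting loss depends on neither the penalties nor the compressor.

• **A sharp threshold for a growing penalty.** We find the limit of the flow for every linear schedule, including multi-class softmax, and the exact slope at which the original problem is recovered (Theorem 4.2). For two classes, the threshold is sharp among all nondecreasing $C^1$ schedules (Theorem 4.3).

• **An example.** The change of loss can move the training error from nearly $0$ to nearly $1$ (Section 5).

### 1.3. Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $\sigma_k$ for the $k$-th largest singular value. The maps $a_\pm=\max\{\pm a,0\}$ act coordinatewise, and $\mathbf 1$ is the all-ones vector. Constants in $\mathcal O$, $\lesssim$ and $\asymp$, and those named $c$ or $C$, are positive and independent of time. They may depend on all other data, including the penalties.

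## 2. The Penalized Problem and `SVFL-EF21`

There are $n\ge2$ workers, and $z_n$ is the fixed input data. The original and penalized objectives are

$$f=F_1(x_1,F_2(x_2,\dots F_n(x_n,z_n))),\qquad \Phi=F_1(x_1,z_1)+\sum_{i=2}^n\lambda_i\|F_i(x_i,z_i)-z_{i-1}\|^2. \tag{1}$$

We consider binary classification of $s$ samples, with the top cut between two linear layers. Write $\lambda=\lambda_2$, $w=x_1\in\mathbb R^r$ and $Z=z_1\in\mathbb R^{r\times s}$. Then

$$F_1=\mathcal L(Z^\top w),\qquad \mathcal L(m)=\sum_{j=1}^s\log(1+\exp(-m_j)),\qquad F_2=W A(x_2,z_2).$$

Worker 2 trains both $W\in\mathbb R^{r\times d}$ and the parameters $x_2$ of its feature matrix $A\in\mathbb R^{d\times s}$. For the analysis, column $j$ of $A$ and of $Z$ is multiplied by the label $\pm1$ of sample $j$. This isometry preserves every assumption below.

Let $x=(x_2,\dots,x_n)$, and let $\bar A(x)$ be the feature matrix from an exact forward pass. The deployed network has output weights $u=W^\top w$ and loss $f=\mathcal L(\bar A(x)^\top u)$. Its squared hinge loss at output weights $v$ is

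$$H(v,x)=\|(\mathbf 1-\bar A(x)^\top v)_+\|^2 .$$

We call the features *frozen* if $n=2$ and $A$ is constant.

### 2.1. Algorithm Description

Let $y$ collect all parameters and the variables $z_1,\dots,z_{n-1}$. The memories $\mathcal Z_i$ and $\mathcal H_i$ may start from any fixed values.

**Algorithm 1** (`SVFL-EF21` for the objective $\Phi$; Anonymous, n.d.). At iteration $t$, with all functions evaluated at $y^t$:

1. Worker 1 computes $d_1=\nabla F_1$. Worker $i\ge2$ computes $d_i=2\lambda_iJ_{F_i}^\top(F_i-\mathcal Z^t_{i-1})$, where $J_{F_i}$ is the Jacobian.
2. Each worker moves its parameters by $-\gamma_t$ times the parameter block of $d_i$.
3. For $i<n$, set $z_i^{t+1}=z_i^t-\gamma_t(d_{i,z}+\mathcal H^t_{i+1})$, where $d_{i,z}$ is the input block of $d_i$.
4. For $i\ge2$, exchange compressed differences and set

$$\mathcal H_i^{t+1}=\mathcal H_i^t+\mathcal C\big(2\lambda_i(\mathcal Z_{i-1}^t-F_i)-\mathcal H_i^t\big),\qquad \mathcal Z_{i-1}^{t+1}=\mathcal Z_{i-1}^t+\mathcal C(z_{i-1}^{t+1}-\mathcal Z_{i-1}^t).$$

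This differs from the original statement in two ways. First, the stepsizes decrease, because trainable linear layers make $\Phi$ only locally smooth. Second, we omit the projections onto $\operatorname{Im}F_i$. At the top cut, a linear output has no activation range to clip to. Projecting onto the exact, data-dependent image would make the optimal values in (1) agree for $n=2$, but the label holder would have to know that image.

## 3. Convergence Results

### 3.1. Assumptions

**Definition 3.1.** A compressor is *contractive* if $\|\mathcal C(z)-z\|\le q\|z\|$ for all $z$ and some $q<1$.

Top-$k$ and the identity are examples.

**Assumption 3.2.** The maps $A,F_3,\dots,F_n$ are Lipschitz and have Lipschitz Jacobians, and $A$ is bounded.

Call a matrix $A$ *$\nu$-non-separable* if $\|(A^\top v)_-\|\ge\nu\|v\|$ for all $v$. Some $\nu>0$ exists exactly when every nonzero linear classifier has a negative margin on some sample.

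**Assumption 3.3.** For some $\nu>0$, every matrix $A^t=A(x_2^t,z_2^t)$ is $\nu$-non-separable.

This can often be checked in advance. It holds for frozen non-separable features. It also holds, whatever the lower workers do, if $A$ is a fixed $2\nu$-non-separable matrix plus a trainable branch of operator norm at most $\nu$.

**Assumption 3.4.** $\Phi(y^0)<s\log2$.

If the $z_i^0$ come from a forward pass, this says that the initial network has smaller loss than the zero predictor.

### 3.2. Convergence Results

Fix $\kappa\in(3/5,1)$ and set

$$\gamma_t=(t+t_0)^{-\kappa},\quad \tau_t=\sum_{l<t}\gamma_l,\quad \theta_t=\log(3+\|w^t\|^2),\quad v^t=\frac{u^t}{\theta_t},\quad \varepsilon_t=\frac{\log\log t}{\log t}.$$

The weights $v^t$ and $u^t$ predict the same labels.

**Theorem 3.5.** *Let $\lambda_2,\dots,\lambda_n>0$, let $\mathcal C$ be contractive, and let Assumptions 3.2 and 3.4 hold. If $t_0$ is large enough, every run of Algorithm 1 that satisfies Assumption 3.3 has the following properties as $t\to\infty$.*

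*(i) The penalized objective vanishes and the head diverges:*

$$\Phi(y^t)\asymp\frac{\log\tau_t}{\sqrt{\tau_t}},\qquad \|w^t\|^2\asymp\sqrt{\tau_t}\,\log\tau_t .$$

*(ii) The output weights become optimal for the squared hinge loss:*

$$H(v^t,x^t)-\min_vH(v,x^t)=\mathcal O(\varepsilon_t).$$

*(iii) The whole network becomes stationary for that loss:*

$$\frac1t\sum_{l=t}^{2t-1}\|\nabla_{v,x}H(v^l,x^l)\|^2=\mathcal O(\varepsilon_t^2).$$

*(iv) If $\liminf_t\|\bar A(x^t)\mathbf 1\|>0$, the logistic loss of the deployed network satisfies $f\asymp\log t$.*

**Discussion.** For frozen features, (ii) says that $v^t$ approaches the set of squared hinge minimizers. This set does not depend on $\lambda$, so no large constant penalty recovers logistic regression. The condition in (iv) holds, for instance, if one feature is a nonzero constant and the classes have different sizes.

By (i), the training objective gives no sign of the failure. There is no conflict with the stationarity theorem of Anonymous (n.d.), whose global bounds on derivatives exclude an unconstrained linear head.

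The mechanism is as follows. Shifting a logit by $a$ costs $\lambda a^2/\|w\|^2$. The logistic loss falls to the scale $1/\|w\|^2$ when the margin reaches $\theta\approx\log\|w\|^2$. The copies therefore lift every smaller margin to about $\theta$, and the network pays for the squared shortfall.

## 4. Growing Penalties

The classical remedy is to let $\lambda$ grow. We study it for frozen features and for the uncompressed gradient flow, whose time $\tau$ corresponds to the sum of the stepsizes.

We now allow $k$ logits, with a head $V\in\mathbb R^{k\times r}$ and objective $\Phi=\mathcal L(VZ)+\lambda(\tau)\|Z-WA\|^2$. With $P=-\nabla\mathcal L(VZ)$ and $R=Z-WA$, the flow is

$$\dot V=PZ^\top,\qquad \dot Z=V^\top P-2\lambda R,\qquad \dot W=2\lambda RA^\top. \tag{2}$$

The deployed weights are $U=VW$. The *mismatch* $E=VZ-UA$ is the difference between the training logits and the deployed logits.

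**Assumption 4.1.**

(a) The loss $\mathcal L:\mathbb R^{k\times s}\to[0,\infty)$ is real analytic and Lipschitz. Everywhere, its Hessian is positive definite and its gradient has rank $k$. The map $U\mapsto\mathcal L(UA)$ is coercive.

(b) The matrix $V^\top V-ZZ^\top-WW^\top$ has $k$ positive eigenvalues at $\tau=0$.

Part (a) covers the logistic loss on non-separable data, with $k=1$. It also covers softmax with $k+1$ classes, written in orthonormal coordinates on zero-sum logits, if all classes occur and the multinomial fit exists and is unique. For the rank condition, a nonzero zero-sum vector has positive inner product with the column of $P$ of any sample from a class where that vector is largest. Part (b) holds if $V$ has full row rank and $Z,W$ are small enough.

Let $U^*$ minimize $\mathcal L(UA)$, and define

$$\mu^*=\|\nabla\mathcal L(U^*A)\|_{\rm op}^2 .$$

**Theorem 4.2.** *Let Assumption 4.1 hold and let $\lambda(\tau)=\lambda_0+\mu\tau$ with $\lambda_0,\mu>0$. Then $(U,E)$ converges to a minimizer of*

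$$J_\mu(U,E)=\mathcal L(UA+E)+\sqrt\mu\,\|E\|_* .$$

*If $\mu\ge\mu^*$, the limit is $(U^*,0)$. If $\mu<\mu^*$, the limiting mismatch is nonzero.*

**Theorem 4.3.** *Let Assumption 4.1 hold with $k=1$, and let $\lambda$ be any positive nondecreasing $C^1$ function. If $(U,E)\to(U^*,0)$, then $\limsup_{\tau\to\infty}\lambda(\tau)/\tau\ge\mu^*$.*

**Discussion.** The initial penalty $\lambda_0$ does not appear in $J_\mu$. Only the slope matters, and it acts as the weight of an unsquared penalty. For the logistic loss, $\mu^*$ is the sum of the squared probabilities that the optimal fit assigns to the wrong labels, that is, its total Brier score. Every sublinear schedule fails in this case.

## 5. An Exact Example

Take frozen features whose signed samples are $K\ge1$ copies of $(1,0)$, ten copies of $(0,1)$, and one copy of $-(K,5)/2$. These vectors positively span the plane, so the data are non-separable.

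**Logistic regression.** Let $p_1,p_2,p_3\in(0,1)$ be the wrong-label probabilities of the three types at the optimum. Stationarity gives $p_1=p_3/2$ and $p_2=p_3/4$. Both are below $1/2$, so exactly one sample is misclassified.

**Squared hinge.** Put $v^*=(-1,K+6)/(2K+13)$ and $\beta=(2K+14)/(2K+13)$. The three values of one minus the margin are $\beta$, $\beta/2$ and $2\beta$. The gradient vanishes because

$$K\beta(1,0)+5\beta(0,1)-\beta(K,5)=0 .$$

All terms are active, so $v^*$ is the unique minimizer. It misclassifies $K+1$ of the $K+11$ samples.

Now start Algorithm 1 at the exact logistic optimum, with $Z=WA$. By Theorem 3.5, for every $\lambda$ the deployed network eventually makes these $K+1$ errors.

A growing penalty with a small slope gives the same errors. Let $\theta=\frac12\log(1/\mu)$. Choosing $u=\theta v^*$ and mismatch $\theta(\mathbf 1-A^\top v^*)_+$ shows that $\min J_\mu\le\sqrt\mu\,(s+\theta\sqrt{H(v^*)})$. At a minimizer, every training margin is therefore at least $\theta-\mathcal O(\log\theta)$, and $\|E\|\le s+\theta\sqrt{H(v^*)}$. Hence $H(u/\theta)\to H(v^*)$, and $u/\theta\to v^*$ as $\mu\to0$.

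## 6. Conclusion

At a cut between trainable linear layers, a fixed quadratic penalty replaces the logistic loss by the squared hinge loss. A linearly growing penalty removes the mismatch exactly when its slope reaches $\mu^*$.

The first result is asymptotic and concerns two classes. The second concerns frozen features in continuous time. The multi-class limit for a fixed penalty, and the projected dynamics with an activation at the top cut, remain open.

## References

Anonymous. Communication-efficient multi-level vertical federated learning. Manuscript submitted to ICML, n.d.

Arora, S., Cohen, N., and Hazan, E. On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*, 2018.

Carreira-Perpiñán, M. Á. and Wang, W. Distributed optimization of deeply nested systems. *AISTATS*, 2014.

Chizat, L. and Bach, F. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

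Du, S. S., Hu, W., and Lee, J. D. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

Gu, F., Askari, A., and El Ghaoui, L. Fenchel lifted networks: A Lagrange relaxation of neural network training. *AISTATS*, 2020.

Huang, S.-Z. and Takáč, P. Convergence in gradient-like systems which are asymptotically autonomous and analytic. *Nonlinear Analysis*, 46, 2001.

Innocenti, F., Achour, E. M., Singh, R., and Buckley, C. L. Only strict saddles in the energy landscape of predictive coding networks? *NeurIPS*, 2024.

Ji, Z. and Telgarsky, M. Gradient descent aligns the layers of deep linear networks. *ICLR*, 2019a.

Ji, Z. and Telgarsky, M. The implicit bias of gradient descent on nonseparable data. *COLT*, 2019b.

Kong, B., Huang, X., Xu, Y., Liang, Y., Wang, B., and Yuan, K. Clapping: Removing per-sample storage for pipeline parallel distributed optimization with communication compression. arXiv:2509.19029, 2025.

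Kunin, D., Sagastuy-Brena, J., Ganguli, S., Yamins, D. L. K., and Tanaka, H. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. *ICLR*, 2021.

Li, Z., Bao, H., Zhang, X., and Richtárik, P. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

Łojasiewicz, S. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*. CNRS, 1963.

Lyu, K. and Li, J. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

Richtárik, P., Sokolov, I., and Fatkhullin, I. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.

Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., and Srebro, N. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

Srebro, N., Rennie, J., and Jaakkola, T. Maximum-margin matrix factorization. *NeurIPS*, 2004.

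Wang, J., Yuan, B., Rimanic, L., He, Y., Dao, T., Chen, B., Ré, C., and Zhang, C. Fine-tuning language models over slow networks using activation quantization with guarantees. *NeurIPS*, 2022.

Zach, C. and Estellers, V. Contrastive learning for lifted networks. arXiv:1905.02507, 2019.

Zeng, J., Lau, T. T.-K., Lin, S., and Yao, Y. Global convergence of block coordinate descent in deep learning. *ICML*, 2019.

# Appendix

## A. Auxiliary Lemmas

Write $H_A(v)=\|(\mathbf 1-A^\top v)_+\|^2$ and $H^*(A)=\min_vH_A(v)$.

**Lemma A.1.** *If $A$ is $\nu$-non-separable, then $1\le H^*(A)\le s$, and every minimizer has norm at most $\sqrt s/\nu$. The function $H^*$ is Lipschitz on bounded sets of such matrices. Every matrix within distance $\nu/2$ of $A$ is $\nu/2$-non-separable.*

*Proof.* Some coordinate of $A^\top v$ is nonpositive, so $H_A\ge1$. Also $H_A(0)=s$ and $H_A(v)\ge\nu^2\|v\|^2$. Thus the minimum may be taken over a fixed ball, on which $H_A(v)$ is uniformly Lipschitz in bounded $A$. The last claim follows from the triangle inequality. □

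**Lemma A.2** (Li et al., 2021). *If $y^+=y-\gamma(\nabla\Phi(y)+\zeta)$ and $\nabla\Phi$ is $L$-Lipschitz on the segment $[y,y^+]$, then*

$$\Phi(y^+)\le\Phi(y)-\frac\gamma2\|\nabla\Phi(y)\|^2-\Big(\frac1{2\gamma}-\frac L2\Big)\|y^+-y\|^2+\frac\gamma2\|\zeta\|^2 .$$

The next lemma is a standard consequence of the inequality of Łojasiewicz (1963); compare Huang & Takáč (2001). We use the inequality in the following form. For a real analytic $\mathcal G$, a compact set and a number $a$, there is $\beta\in(0,1/2]$ such that $|\mathcal G-a|^{1-\beta}\lesssim\|\nabla\mathcal G\|$ at all points of the set where $|\mathcal G-a|$ is small enough.

**Lemma A.3.** *Let $\mathcal G$ be real analytic and $\mu>0$. Every bounded $C^1$ curve with $X'(\eta)=-\nabla\mathcal G(X)+\mathcal O(\exp(-\mu\eta))$ converges to a critical point of $\mathcal G$.*

*Proof.* Put $b=\|\nabla\mathcal G(X)\|+\exp(-\mu\eta)$ and $h=\mathcal G(X)+C\exp(-2\mu\eta)$. For large $C$ we have $h'\le-b^2/4$, so $h$ decreases strictly to a limit $a$. For large $\eta$, the inequality gives $(h-a)^{1-\beta}\lesssim b$. Hence $-((h-a)^\beta)'\gtrsim b$, and $\int b<\infty$. Since $\|X'\|\lesssim b$, the curve converges, and its limit is critical. □

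**Lemma A.4.** *Let $V(\eta)\in\mathbb R^{k\times r}$ be $C^1$, with $V'=G(\eta)V+\mathcal O(1)$ and $\sigma_k(V)\to\infty$. Suppose $G(\eta)$ converges to a symmetric matrix $G$ with largest eigenvalue $g_1>0$. Then $\liminf\eta^{-1}\log\|V\|\ge g_1$.*

*Proof.* Let $g_2\in[0,g_1)$ bound the eigenvalues different from $g_1$, and fix $0<4\epsilon<g_1-g_2$. At a late time $\eta_1$, choose a unit vector $h\perp\ker V(\eta_1)$ such that $V(\eta_1)h$ lies in the top eigenspace of $G$. Put $a(\eta)=V(\eta)h$, so that $\|a(\eta_1)\|\ge\sigma_k(V(\eta_1))$. If $\eta_1$ is late enough, then $\|a'-Ga\|\le\epsilon\|a\|$ whenever $\eta\ge\eta_1$ and $\|a\|\ge\|a(\eta_1)\|$.

Split $a=a_1+a_2$ along the top eigenspace and its complement. While $\|a_2\|\le\|a_1\|$ and $\|a_1\|\ge\|a(\eta_1)\|$, we have $\|a_1\|'\ge(g_1-2\epsilon)\|a_1\|>0$. If $\|a_2\|=\|a_1\|$, then also $\|a_2\|'\le(g_2+2\epsilon)\|a_1\|<\|a_1\|'$. Both conditions therefore persist, and $\|a_1\|$ grows at exponential rate at least $g_1-2\epsilon$. Let $\epsilon\to0$. □

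## B. Main Lemmas

We drop the iteration index when possible and write

$$R=Z-WA,\quad m=Z^\top w,\quad e=R^\top w=m-A^\top u,\quad p=-\nabla\mathcal L(m),\quad \rho=\|w\|^2 .$$

Split $\Phi=\Phi_1+Q$, where $\Phi_1=\mathcal L(m)+\lambda\|R\|^2$ and $Q$ is the sum of the penalties with $i\ge3$. We have $0<p_j\le\exp(-m_j)$ and

$$\nabla_w\Phi=-Zp,\qquad \nabla_Z\Phi=2\lambda R-wp^\top,\qquad \nabla_W\Phi=-2\lambda RA^\top. \tag{3}$$

These formulas give the identity

$$w(\nabla_w\Phi)^\top-(\nabla_Z\Phi)Z^\top-(\nabla_W\Phi)W^\top=-2\lambda RR^\top. \tag{4}$$

Write a step of Algorithm 1 as $y^{t+1}=y^t-\gamma_t(\nabla\Phi(y^t)+\zeta_t)$, and put $\delta_t=\|y^{t+1}-y^t\|$.

**Lemma B.1.** *Let Assumptions 3.2 and 3.4 hold and let $t_0$ be large enough. There are numbers $\Psi_t\ge\Phi(y^t)$ with $\Psi_0<s\log2$ such that*

$$\Psi_{t+1}\le\Psi_t-\frac{\gamma_t}2\Gamma_t^2-\frac{\delta_t^2}{4\gamma_t},\qquad\text{where}\quad \Gamma_t^2=\|\nabla\Phi(y^t)\|^2+\Psi_t-\Phi(y^t). \tag{5}$$

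*Moreover, $\sum_t(\gamma_t\|y^t\|\|\zeta_t\|+\delta_t^2)<\infty$.*

By Cauchy–Schwarz, (5) implies

$$\|y^t-y^l\|^2\le4(\tau_t-\tau_l)\Psi_l\qquad(l\le t). \tag{6}$$

*Proof.* In the proof of (5), constants do not depend on $t_0$. Let $S_t=(t+t_0)^{(1-\kappa)/2}$. Then $\tau_t\lesssim S_t^2$ and $\gamma_tS_t^2\le t_0^{1-2\kappa}$. Define the memory errors

$$a_t=\sum_{i\ge2}\|\mathcal Z^t_{i-1}-z^t_{i-1}\|,\qquad b_t=\sum_{i\ge2}\|\mathcal H_i^t-2\lambda_i(\mathcal Z_{i-1}^t-F_i^t)\|,\qquad \mathcal E_t=S_ta_t+b_t .$$

Set $\Psi_t=\Phi(y^t)+\Lambda\gamma_t\mathcal E_t^2$, with $\Lambda\ge1$ chosen below. Since $\gamma_0\mathcal E_0^2\to0$ as $t_0\to\infty$, we have $\Psi_0<s\log2$ for large $t_0$.

Suppose (5) holds before step $t$. Then (6) gives $1+\|y^t\|\lesssim S_t$, with a constant independent of $\Lambda$. The Jacobian of $F_2$ has norm $\mathcal O(1+\|W\|)$, and the lower Jacobians are bounded. Definition 3.1 and the triangle inequality give

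$$\|\zeta_t\|\lesssim\mathcal E_t,\qquad a_{t+1}\le qa_t+C\delta_t,\qquad b_{t+1}\le qb_t+Ca_t+CS_t\delta_t .$$

Let $q'=(1+q)/2$. For large $t_0$ we have $qS_{t+1}+C\le q'S_t$, and hence

$$\mathcal E_{t+1}\le q'\mathcal E_t+CS_t\delta_t,\qquad \mathcal E_{t+1}^2\le q'\mathcal E_t^2+CS_t^2\delta_t^2. \tag{7}$$

On the unit ball around $y^t$, both the norm and the Lipschitz constant of $\nabla\Phi$ are $\mathcal O(S_t^2)$. Also $\gamma_t\mathcal E_t\le\sqrt{\gamma_t\Psi_0}$. Thus $\delta_t\le1$ for large $t_0$. Lemma A.2 and (7) now give

$$\Psi_{t+1}\le\Psi_t-\frac{\gamma_t}2\|\nabla\Phi(y^t)\|^2-\Big(\frac1{2\gamma_t}-C(1+\Lambda\gamma_t)S_t^2\Big)\delta_t^2-\big(\Lambda(1-q')-C\big)\gamma_t\mathcal E_t^2 .$$

Choose $\Lambda$ with $\Lambda(1-q')-C\ge1$. Then choose $t_0$ so large that $\Lambda\gamma_0\le1$ and $2C\gamma_tS_t^2\le1/4$ for all $t$. This proves (5) and completes the induction.

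The sequence $\gamma_tS_t$ decreases. Multiplying the first inequality of (7) by it and summing gives

$$\sum_t\gamma_tS_t\mathcal E_t\lesssim1+\sum_t\gamma_tS_t^2\delta_t\le1+\Big(\sum_t\gamma_t^3S_t^4\Big)^{1/2}\Big(\sum_t\frac{\delta_t^2}{\gamma_t}\Big)^{1/2}.$$

This is finite by (5), because $\gamma_t^3S_t^4=(t+t_0)^{2-5\kappa}$ and $\kappa>3/5$. Finally, $\sum_t\delta_t^2<\infty$ by (5). □

From now until the end of Appendix C, all hypotheses of Theorem 3.5 hold.

**Lemma B.2.** *Along the run,*

$$\rho\gtrsim1,\qquad 1\lesssim\|m\|+\|u\|+\|e\|\lesssim\sqrt{\rho\Phi_1},\qquad \|Z\|+\|W\|\lesssim1 .$$

*Proof.* Let $D=ww^\top-ZZ^\top-WW^\top$. By (4),

$$D_{t+1}-D_t=4\gamma_t\lambda RR^\top+\mathcal O(\gamma_t\|y^t\|\|\zeta_t\|+\delta_t^2).$$

Lemma B.1 therefore gives $D_t\succeq-CI$ for all $t$.

Since $\mathcal L(m)\le\Psi_0<\mathcal L(0)$ and $\mathcal L$ is Lipschitz, $\|m\|\gtrsim1$. Then $\rho^2-\|m\|^2\ge w^\top Dw\ge-C\rho$ implies $\rho\gtrsim1$.

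Next, $\|e\|^2\le\rho\Phi_1/\lambda$ and $\|m_-\|\le\mathcal L(m)$. Assumption 3.3 gives

$$\nu\|u\|\le\|(m-e)_-\|\le\Phi_1+\|e\|\lesssim\sqrt{\rho\Phi_1}.$$

The same bound follows for $m=A^\top u+e$.

Let $\Pi=I-ww^\top/\rho$. Then $\Pi(ZZ^\top+WW^\top)\Pi=-\Pi D\Pi\preceq CI$, so

$$\|Z\|^2+\|W\|^2=\|\Pi Z\|^2+\|\Pi W\|^2+\frac{\|m\|^2+\|u\|^2}{\rho}\lesssim1 .\qquad\square$$

By (3), $2\lambda\Pi R=\Pi\nabla_Z\Phi$. Since $W$ is bounded, it follows that

$$W^\top R=ue^\top/\rho+\mathcal O(\Gamma). \tag{8}$$

Define $g=(s+\lambda\theta^2H^*(A))/\rho$. Lemma A.1 gives $g\asymp\theta^2/\rho$.

**Lemma B.3.** *Along the run:*

*(a) $\Phi_1\le g+\mathcal O(\sqrt{\Phi_1}\,\Gamma)$;*

*(b) $\Psi\le\Phi_1+\mathcal O(\Phi_1^2+\Gamma^2)$;*

*(c) $\Gamma^2\gtrsim\Psi^3/\log^2(3+1/\Psi)$.*

*Proof.* (a) We may assume $\Phi_1>g$. Let $v^*$ minimize $H_A$, and put

$$\hat e=\theta(\mathbf 1-A^\top v^*)_+,\qquad \hat W=W+w(\theta v^*-u)^\top/\rho,\qquad \hat Z=\hat WA+w\hat e^\top/\rho .$$

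Every coordinate of $\hat Z^\top w=\theta A^\top v^*+\hat e$ is at least $\theta$. At $(\hat Z,\hat W)$, the loss is therefore at most $s/\rho$, and the penalty is $\lambda\theta^2H^*(A)/\rho$. Their sum is at most $g$.

By Lemmas A.1 and B.2, the distance from $(Z,W)$ to $(\hat Z,\hat W)$ is $\mathcal O(\sqrt g+\sqrt{\Phi_1})=\mathcal O(\sqrt{\Phi_1})$. The claim follows from the convexity of $\Phi_1$ in $(Z,W)$.

(b) For $n=2$ we have $Q=0$. Otherwise let $r_i=z_{i-1}-F_i$ for $i\ge3$. Then

$$\nabla_{z_2}\Phi=2\lambda_3r_3+\mathcal O(\|W^\top R\|),\qquad \nabla_{z_i}\Phi=2\lambda_{i+1}r_{i+1}+\mathcal O(\|r_i\|)\quad(3\le i<n).$$

By (8) and Lemma B.2, $\|W^\top R\|\lesssim\Phi_1+\Gamma$. Induction on $i$ gives $\sqrt Q\lesssim\Phi_1+\Gamma$. Now use $\Psi-\Phi\le\Gamma^2$.

(c) Fix a small constant $c_0$. If $\Gamma^2\ge c_0\Psi$, the claim holds because $\Psi$ is bounded. Otherwise (b) gives $\Phi_1\asymp\Psi$, and then (a) gives $\Phi_1\le2g$. Thus $\rho\Psi\lesssim\theta^2\lesssim\sqrt\rho$. This implies $\sqrt\rho\lesssim1/\Psi$, and so $\theta\lesssim\log(3+1/\Psi)$.

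All margins satisfy $m_j\ge-s\log2$, so $\mathcal L(m)\lesssim\|p\|$. By (3), $\sqrt\rho\,\|p\|\lesssim\|R\|+\Gamma$. Since $\rho^{-1/2}\lesssim\sqrt{\Phi_1}$, we obtain $\Phi_1\lesssim\sqrt{\Phi_1}(\|R\|+\Gamma)$.

The trace of (4), together with Lemma B.2, gives $\|R\|^2\lesssim\sqrt\rho\,\Gamma$. In the present case $\Gamma\lesssim1\lesssim\sqrt\rho$, so

$$\Psi\lesssim\|R\|^2+\Gamma^2\lesssim\sqrt\rho\,\Gamma .$$

Therefore $\Gamma^2\gtrsim\Psi^2/\rho\gtrsim\Psi^3/\theta^2$. □

## C. Main Theorems

### C.1. Proof of Theorem 3.5

Throughout, $t$ is large and $\tau=\tau_t\asymp t^{1-\kappa}$.

**Part (i).** By (5), Lemma B.3(c) and the convexity of $a\mapsto a^{-2}$, every $l<t$ satisfies

$$\Psi_{l+1}^{-2}-\Psi_l^{-2}\ge2\Psi_l^{-3}(\Psi_l-\Psi_{l+1})\gtrsim\frac{\gamma_l}{\log^2(3+1/\Psi_t)} .$$

Summing gives $\Psi_t\lesssim\log(3+1/\Psi_t)/\sqrt\tau$. Either $\Psi_t\le1/\tau$, or this logarithm is $\mathcal O(\log\tau)$. In both cases $\Psi_t\lesssim\log\tau/\sqrt\tau$.

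By (6), the iterates between times $t$ and $2t$ stay within $\mathcal O(\tau^{1/4}\log^{1/2}\tau)$ of $y^t$. Summing over dyadic blocks gives $\rho\lesssim\sqrt\tau\log\tau$. Lemma B.2 gives $\rho\gtrsim1/\Psi\gtrsim\sqrt\tau/\log\tau$. Consequently,

$$\theta\sim\tfrac12\log\tau,\qquad \rho\Psi\lesssim\theta^2,\qquad \frac{\log\theta}\theta\asymp\varepsilon_t .$$

In particular, $v=u/\theta$ and $e/\theta$ are bounded.

Since $\mathcal L(m)\lesssim\theta^2\exp(-\theta)$, every margin satisfies

$$m_j\ge\theta-\mathcal O(\log\theta). \tag{9}$$

Thus $e/\theta\ge\mathbf 1-A^\top v-\mathcal O(\varepsilon_t)\mathbf 1$ coordinatewise. Taking positive parts and norms gives

$$1\le H_A(v)\le\frac{\|e\|^2}{\theta^2}+\mathcal O(\varepsilon_t)\le\frac{\rho\Phi_1}{\lambda\theta^2}+\mathcal O(\varepsilon_t). \tag{10}$$

Hence $\rho\Phi_1\gtrsim\log^2\tau$. Together with the two upper bounds, this proves (i). It also shows that $\Phi_1\asymp\Psi\asymp g$.

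**Part (ii).** Choose $t'<t$ with $\tau^{1/4}\le\tau_t-\tau_{t'}\le\tau^{1/4}+1$. On this window, $\Psi\asymp g\asymp\log\tau/\sqrt\tau$. By (5), some $l\in[t',t)$ satisfies $\Gamma_l^2\lesssim\Psi_l\tau^{-1/4}$. Parts (a) and (b) of Lemma B.3 give

$$\Psi_l\le g_l\big(1+\mathcal O(\tau^{-1/8})\big).$$

By (6), $\|y^t-y^l\|=\mathcal O(\tau^{-1/9})$. Lemma A.1 then gives $g_l=g_t(1+\mathcal O(\tau^{-1/9}))$. Since $\Phi_1(y^t)\le\Psi_l$, inequality (10) yields

$$H_{A^t}(v^t)\le H^*(A^t)+\mathcal O(\varepsilon_t).$$

By Assumption 3.2, each of $z_2,\dots,z_{n-1}$ is within $\mathcal O(\sqrt Q)$ of its forward-pass value. Hence $\|A^t-\bar A(x^t)\|\lesssim\sqrt Q\le\sqrt\Psi\lesssim\varepsilon_t$. Lemma A.1 allows us to replace $A^t$ by $\bar A(x^t)$, which proves (ii).

**Part (iii).** By (3), $2\lambda e=\rho p+\mathcal O(\sqrt\rho\,\Gamma)$. Put $h=A^\top u=m-e$, and consider two cases.

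- If $m_j\le\theta$, then $e_j=\theta-h_j+\mathcal O(\log\theta)$ by (9), and $(e_j)_-\lesssim\sqrt\rho\,\Gamma$.
- If $m_j>\theta$, then $\rho p_j\le1$. Thus $|e_j|\lesssim1+\sqrt\rho\,\Gamma$, and $(\theta-h_j)_+\le|e_j|$.

In both cases, $|e_j-(\theta-h_j)_+|\lesssim\log\theta+\sqrt\rho\,\Gamma$. Therefore

$$e/\theta=(\mathbf 1-\bar A^\top v)_++\mathcal O(\varepsilon_t+\sqrt\rho\,\Gamma). \tag{11}$$

By (3), $2\lambda Ae=-(\nabla_W\Phi)^\top w=\mathcal O(\sqrt\rho\,\Gamma)$. Since $\nabla_vH=-2\bar A(\mathbf 1-\bar A^\top v)_+$, we get $\|\nabla_vH\|\lesssim\varepsilon_t+\sqrt\rho\,\Gamma$.

Now take a unit direction $\partial x$. Extend it to the lower auxiliary variables by

$$\partial z_n=0,\qquad \partial z_{i-1}=J_{F_i}(x_i,z_i)(\partial x_i,\partial z_i)\quad(i\ge3).$$

The extended direction has bounded norm, and the derivative of $Q$ along it is zero. Because the Jacobians are Lipschitz, the derivative $\partial A$ along it differs by $\mathcal O(\sqrt Q)$ from the derivative $\partial\bar A$ of $\bar A$ along $\partial x$.

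The derivative of $\Phi$ along the extended direction is $-2\lambda\langle W^\top R,\partial A\rangle$, and it is $\mathcal O(\Gamma)$. By (8), $|u^\top(\partial A)e|\lesssim\rho\Gamma$. The derivative of $H$ along $\partial x$ is $-2v^\top(\partial\bar A)(\mathbf 1-\bar A^\top v)_+$. Using (11), we conclude that

$$\|\nabla_{v,x}H\|\lesssim\varepsilon_t+\rho\Gamma .$$

Finally, (5), part (i) and $t\gamma_{2t}\asymp\tau$ give

$$\frac1t\sum_{l=t}^{2t-1}\rho_l^2\Gamma_l^2\lesssim\frac{\tau\log^2\tau}{t\gamma_{2t}}\Psi_t\lesssim\frac{\log^3\tau}{\sqrt\tau}=\mathcal O(\varepsilon_t^2).$$

**Part (iv).** If $\|\bar A\mathbf 1\|\gtrsim1$, evaluating $H$ at a small fixed multiple of $\bar A\mathbf 1$ shows that $H^*(\bar A)\le s-c$. Since $H(0,x)=s$, part (ii) forces $\|v\|\gtrsim1$. Then

$$\frac\nu2\,\theta\|v\|\le\|(\bar A^\top u)_-\|\le f\le s\log2+\sqrt s\,\|\bar A^\top u\|\lesssim\theta .$$

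Since $\theta\asymp\log t$, the proof is complete. □

## D. Proofs for Growing Penalties

For the flow (2), write

$$M=VZ,\qquad N=\|Z\|^2+\|W\|^2,\qquad D=V^\top V-ZZ^\top-WW^\top,\qquad B=\operatorname{tr}D .$$

**Lemma D.1.** *Under Assumption 4.1, for any positive $C^1$ schedule, the flow exists for all time and satisfies $\dot D=4\lambda RR^\top$. Moreover,*

$$\|V\|^2+N\lesssim1+\tau,\qquad \sigma_k(V)\gtrsim1,\qquad N\lesssim1+\|M\|^2+\|U\|^2 .$$

*Proof.* The formula for $\dot D$ follows by substituting (2). Hence $V^\top V\succeq D(\tau)\succeq D(0)$, which bounds $\sigma_k(V)$ from below.

By convexity, $\frac d{d\tau}\|V\|^2=2\langle P,M\rangle\le2\mathcal L(0)$. Also $N\le\|V\|^2-B(0)$. These give the first bound and global existence.

Let $\Pi$ be the orthogonal projector onto $\ker V$. Then $\Pi(ZZ^\top+WW^\top)\Pi\preceq-\Pi D(0)\Pi$, so $\Pi Z$ and $\Pi W$ are bounded. The remaining parts of $Z$ and $W$ have norms at most $\|M\|/\sigma_k(V)$ and $\|U\|/\sigma_k(V)$. □

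### D.1. Proof of Theorem 4.2

Rescale by $X=V/\sqrt{2\lambda}$ and $Y=\sqrt{2\lambda}\,R$, so that $E=XY$. Define

$$\mathcal F(X,Y,U)=\mathcal L(UA+XY)+\tfrac12\|Y\|^2+\tfrac\mu2\|X\|^2 .$$

Along the flow, $\mathcal F=\Phi+\mu\|V\|^2/(4\lambda)$. A coercive convex function grows at least linearly, and $\mathcal L$ is Lipschitz. Hence $\|U\|+\|M\|\lesssim1+\mathcal F$, and $\mathcal F$ is coercive.

**Step 1: the rescaled variables are bounded.** We have $\dot\Phi=-\|\nabla\Phi\|^2+\mu\|R\|^2$. Also, by Cauchy–Schwarz,

$$4\lambda\|R\|^2=\dot B\le2(\|V\|^2+N)^{1/2}\|\nabla\Phi\| .$$

Young's inequality gives $2\mu\|R\|^2\le\|\nabla\Phi\|^2+\mu^2(\|V\|^2+N)/(4\lambda^2)$. Therefore

$$\frac d{d\tau}\Big(\Phi+\frac{\mu B}{4\lambda}\Big)=-\|\nabla\Phi\|^2+2\mu\|R\|^2-\frac{\mu^2B}{4\lambda^2}\le\frac{\mu^2N}{2\lambda^2}. \tag{12}$$

The differentiated quantity equals $\mathcal F-\mu N/(4\lambda)$. Since $N\lesssim\lambda$, integrating (12) gives $\mathcal F\lesssim\log(2+\tau)$. Lemma D.1 then gives $N\lesssim\log^2(2+\tau)$, which makes the right side of (12) integrable. Thus $\mathcal F$ is bounded, and so are $X,Y,U,M$ and $N$.

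**Step 2: $Y$ and $U$ equilibrate.** Coercivity forces $A$ to have full row rank, so $\mathcal F$ has a positive definite Hessian in $(Y,U)$. By the implicit function theorem, its unique minimizer in these variables is analytic in $X$. So is $\mathcal G(X)=\min_{Y,U}\mathcal F$.

Put $\Delta=\mathcal F-\mathcal G(X)$ and $\omega=\|\nabla_{Y,U}\mathcal F\|$. Strong convexity and smoothness on bounded sets give

$$\Delta\asymp\omega^2,\qquad \|\nabla_X\mathcal F-\nabla\mathcal G\|\lesssim\omega .$$

The two partial gradients satisfy

$$\nabla_Y\mathcal F=Y-X^\top P=\frac{\nabla_Z\Phi}{\sqrt{2\lambda}},\qquad \nabla_U\mathcal F=-PA^\top,\qquad V^\top\nabla_U\mathcal F=\nabla_W\Phi+(\nabla_Z\Phi)A^\top .$$

Since $\sigma_k(V)\gtrsim1$, we obtain $\omega\lesssim\|\nabla_{Z,W}\Phi\|$. Substituting $Z=WA+Y/\sqrt{2\lambda}$ into (2) gives

$$\dot V=PA^\top W^\top+\frac{PP^\top V}{2\lambda}+\mathcal O\Big(\frac\omega{\sqrt\lambda}\Big). \tag{13}$$

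Put $b=1/\lambda+\omega/\sqrt\lambda$. By (13), $\|\dot X\|\lesssim b$. Since $VW=U$ is bounded, (13) also gives $\dot VW=PA^\top W^\top W+\mathcal O(b)$.

Now differentiate $\Delta$. The motion of $Z$ and $W$ contributes $-\|\nabla_{Z,W}\Phi\|^2$, so

$$\dot\Delta=-\|\nabla_{Z,W}\Phi\|^2+\frac\mu{2\lambda}\langle\nabla_Y\mathcal F,Y\rangle-\langle PA^\top,\dot VW\rangle+\langle\nabla_X\mathcal F-\nabla\mathcal G,\dot X\rangle .$$

Dropping the nonpositive term $-\|PA^\top W^\top\|^2$ leaves $\dot\Delta\le-c\omega^2+C\omega b$. For large $\tau$, this gives $\dot\Delta\le-c\Delta+C/\lambda^2$ with new constants. Hence $\omega=\mathcal O(1/\lambda)$.

**Step 3: convergence.** Change time by $d\eta=d\tau/(2\lambda)$, so that $\lambda=\lambda_0\exp(2\mu\eta)$. Primes denote derivatives in $\eta$. We have $\nabla_X\mathcal F=\mu X-PY^\top$, and so $\nabla\mathcal G=(\mu I-PP^\top)X+\mathcal O(\omega)$. Equation (13) becomes

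$$V'=PP^\top V+\mathcal O(1),\qquad X'=-\nabla\mathcal G(X)+\mathcal O(\exp(-\mu\eta)).$$

By Lemma A.3, $X$ converges to a critical point of $\mathcal G$. Since $\omega\to0$, the variables $Y,U,P$ and $E$ converge too. Their limits satisfy

$$PA^\top=0,\qquad E=XX^\top P,\qquad PP^\top X=\mu X. \tag{14}$$

**Step 4: the limit satisfies $\|P\|_{\rm op}^2\le\mu$.** Since $M$ is bounded and $\nabla\mathcal L$ has rank $k$, there is $a>0$ with $PP^\top\succeq aI$ at all times. By Step 2, $2\lambda R=V^\top P+\mathcal O(\lambda^{-1/2})$. Thus

$$D'=2(2\lambda R)(2\lambda R)^\top\succeq aV^\top V-\frac C\lambda I\succeq aD(0)-\frac C\lambda I .$$

Integrating gives $V^\top V\succeq D\succeq(1+a\eta)D(0)-CI$. By Assumption 4.1(b), $\sigma_k(V)\to\infty$.

Lemma A.4 now shows that $\|V\|$ grows at an exponential rate at least equal to the limit of $\|P\|_{\rm op}^2$. But $\|V\|\lesssim\sqrt\lambda\lesssim\exp(\mu\eta)$. This proves the claim.

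**Step 5: identification of the limit.** At the limit, (14) gives $EE^\top=\mu(XX^\top)^2$. Hence

$$\langle P,E\rangle=\mu\|X\|^2=\sqrt\mu\,\|E\|_* .$$

Together with Step 4, this says that $P$ is a subgradient of $\sqrt\mu\,\|\cdot\|_*$ at $E$. Since also $PA^\top=0$, the pair $(U,E)$ minimizes the convex function $J_\mu$.

If $\mu\ge\mu^*$, the pair $(U^*,0)$ satisfies the same optimality conditions. Strict convexity of $\mathcal L$ forces all minimizers to share $UA+E$, and hence also $\|E\|_*$. So the limit is $(U^*,0)$.

Conversely, if the limit has $E=0$, then $PA^\top=0$ gives $U=U^*$. Step 4 then gives $\mu\ge\mu^*$. □

### D.2. Proof of Theorem 4.3

Write $V=w^\top$, $P=p^\top$ and $\rho=\|w\|^2$. By hypothesis, $p$ converges to a vector $p^*$ with $Ap^*=0$ and $\|p^*\|^2=\mu^*$. Lemma D.1 shows that $N$ is bounded and that $1\lesssim\rho\lesssim1+\tau$.

Put $\phi=w^\top Zp^*=w^\top Rp^*=Ep^*$, which tends to zero. By (2),

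$$\dot\phi=\langle Zp,Zp^*\rangle+\rho\langle p,p^*\rangle-2\lambda\phi\ge(\mu^*-o(1))\rho-2\lambda\phi .$$

Cauchy–Schwarz and the arithmetic–geometric mean inequality then give

$$\dot B=4\lambda\|R\|^2\ge\frac{4\lambda\phi^2}{\mu^*\rho}\ge4\phi-\frac{\mu^*\rho}\lambda\ge(\mu^*-o(1))\frac\rho\lambda-\frac{2\dot\phi}\lambda .$$

Since $\phi$ is bounded and $\lambda$ is nondecreasing, integration by parts shows that $\int\dot\phi/\lambda$ stays bounded.

Suppose that $\limsup\lambda(\tau)/\tau<\mu^*$. Integrating and using $B\le\rho$, we find $\beta>1$ and $\tau_1>0$ such that

$$\rho(\tau)\ge\beta\,\mathcal I(\tau)-C,\qquad\text{where}\quad \mathcal I(\tau)=\int_{\tau_1}^\tau\frac{\rho(a)}a\,da .$$

Because $\rho\gtrsim1$, we have $\mathcal I\to\infty$. For any $\beta'\in(1,\beta)$, it follows that $\tau\dot{\mathcal I}=\rho\ge\beta'\mathcal I$ for large $\tau$. Hence $\mathcal I\gtrsim\tau^{\beta'}$. But $\rho\lesssim1+\tau$ gives $\mathcal I\lesssim\tau$, a contradiction. □
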